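# Sample Cost of Linear Dynamic State Feedback in Co-stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that co-stabilizes finitely many systems drawn from a distribution is useful if it also stabilizes the systems that were not drawn. Controller memory is known to make more collections co-stabilizable, and we determine how many draws it costs. We consider discrete-time linear systems with $n$ states and $m$ inputs, and linear controllers with the memory $p$ of a state-history controller of horizon $h$. The sampled closed loops are required to have spectral radius below $1-\eta$. For $n\ge4$, small $\eta$ and $\epsilon$, and fixed high confidence, the worst-case number of sampled systems needed to stabilize all but an $\epsilon$ fraction is of order $nm\min\{h,1/\eta\}/\epsilon$, up to factors polylogarithmic in $n+p$ and $1/\epsilon$. The lower bound holds for every algorithm that returns a linear time-invariant controller. With unrestricted memory and no margin, no finite number of samples suffices. With unrestricted memory and any margin $\eta>0$, $\tilde O(1/(\eta\epsilon))$ samples suffice, with a non-explicit constant depending only on $n$ and $m$.

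## I. Introduction

Co-stabilizing a finite list of models is a common way to design a controller for an uncertain system. Zeng, Ozay, and Sznaier [1] show that linear dynamic state feedback co-stabilizes collections that static feedback cannot, and they give a search algorithm for finite lists. They suggest that memory may reduce the sample complexity of learning-based control, and leave its effect open.

We study this effect when the list is a random sample, as in domain randomization [2], [3].¹ Memory then has two opposing roles. It makes the sample easier to co-stabilize, but it may also let the controller fit the sample and fail on other systems.

Existing guarantees do not resolve this trade-off. Bounds from statistical learning theory grow linearly with the number of controller parameters [6], [7], and hence with the memory. The scenario approach [8] applies to convex formulations, but the standard one, with a common quadratic Lyapunov function, gains nothing from memory [1]. The guarantees in [2], [3] require the systems to be close to each other. To our knowledge, neither a lower bound that grows with the memory nor a distribution-free upper bound that is sublinear in it has been established.

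Our main finding is that the cost of memory is governed by the stability margin. It grows linearly until the horizon reaches the inverse margin, and then saturates. This parallels margin bounds for classifiers [9], although we need no bound on the gains, the system matrices, or the closed-loop cost. We make three contributions:

- For $n\ge4$ and small $\eta,\epsilon$, we construct distributions on which every algorithm returning a linear time-invariant (LTI) controller needs $\Omega(nm\min\{h,1/\eta\}/\epsilon)$ sampled systems.
- We match this bound up to logarithmic factors. The upper bound holds simultaneously for all controllers of the given memory that co-stabilize the sample with margin $\eta$.
- For fixed $n,m$ and $\eta>0$, we remove the dependence on memory altogether, using Cartan's theorem on zero-free holomorphic functions.

Section II defines the problem, and Section III states the results. Section IV applies them to state-history feedback, and Section V concludes. The appendix contains the proofs.

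¹ Throughout, one sample is one exactly known system. This differs from [4], [5], where samples are time steps along a trajectory of a single unknown system.

## II. Problem Setup

A system $S=(\mathbf A,\mathbf B)$ has dynamics $\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t$, with $\mathbf x_t\in\mathbb R^n$ and $\mathbf u_t\in\mathbb R^m$. As in [1], a linear dynamic state feedback controller with memory $p$ is

$$
S_c:\quad \mathbf z_{t+1}=\mathbf F\mathbf z_t+\mathbf G\mathbf x_t,\qquad \mathbf u_t=\mathbf H\mathbf z_t+\mathbf K\mathbf x_t, \tag{1}
$$

where $\mathbf z_t\in\mathbb R^p$. The closed-loop matrix is

$$
\mathbf D_S=\begin{bmatrix}\mathbf A+\mathbf B\mathbf K&\mathbf B\mathbf H\\ \mathbf G&\mathbf F\end{bmatrix}.
$$

For $\eta\in[0,1)$, the set of systems that $S_c$ stabilizes *with margin* $\eta$ is

$$
\mathcal G_\eta(S_c)=\{S:\rho(\mathbf D_S)<1-\eta\},
$$

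where $\rho$ is the spectral radius. Given a probability distribution $\mu$ on systems, the *risk* of $S_c$ is $\mathcal R_\mu(S_c)=1-\mu(\mathcal G_0(S_c))$.

**Remark 1.** A state-history controller $\mathbf u_t=\sum_{i=0}^{h-1}\mathbf K_i\mathbf x_{t-i}$ of horizon $h$ has a realization (1) with nilpotent $\mathbf F$ and memory $(h-1)\min\{n,m\}$. One stores either past states or partial sums of future inputs. We therefore associate with a memory $p$ the numbers

$$
h=1+\left\lfloor \frac{p}{\min\{n,m\}}\right\rfloor,\qquad d=n+p+1 .
$$

We write $p=h=\infty$ when every finite memory is allowed, and set $1/0=\infty$.

Fix $\epsilon,\delta\in(0,1)$, and let $S_1,\dots,S_M$ be independent samples from $\mu$.

**Definition 1 (Certification).** $M_{\rm cert}(p,\eta)$ is the least $M$ such that the following holds for every $\mu$. With probability at least $1-\delta$, every controller of memory at most $p$ that stabilizes $S_1,\dots,S_M$ with margin $\eta$ has risk at most $\epsilon$.

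**Definition 2 (Learning).** Call $\mu$ *admissible* if $\mu(\mathcal G_\eta(S_c))=1$ for some controller of memory at most $p$. An algorithm maps the sample, possibly at random, to a controller (1) of any memory. $M_{\rm learn}(p,\eta)$ is the least $M$ for which some algorithm achieves risk at most $\epsilon$ with probability at least $1-\delta$, for every admissible $\mu$.

An algorithm may return any controller of memory at most $p$ that stabilizes the sample with margin $\eta$. Hence $M_{\rm learn}\le M_{\rm cert}$. We bound the smaller quantity from below and the larger one from above. The letters $c,c_0,C$ denote positive absolute constants.

## III. Controller Memory vs. Stability Margin

Table I summarizes the results of this section.

**Table I.** Bounds on $\epsilon M_{\rm learn}$ and $\epsilon M_{\rm cert}$ for $n\ge4$, $\eta\le c_0$, $\epsilon\le1/12$, and $\delta=1/12$. Absolute constants are omitted, as is a factor $\log(2/\epsilon)$ in the upper bounds.

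| Case | Lower bound (Thm. 1) | Upper bound |
|---|---|---|
| $p<\infty$, $\eta=0$ | $nmh$ | $nmh\log d$ (Thm. 2) |
| $p<\infty$, $\eta>0$ | $nm\min\{h,1/\eta\}$ | $nm\min\{h,1/\eta\}\log^2d$ (Thm. 2) |
| $p=\infty$, $\eta>0$ | $nm/\eta$ | $C_{n,m}\,\eta^{-1}\log(2/\eta)$ (Thm. 3) |
| $p=\infty$, $\eta=0$ | $\infty$ | $\infty$ |

### A. Hard Collections

We begin with an example in which a controller with memory can make many independent choices, and no controller can cover all the options of any one choice.

**Proposition 1.** *Let $n\ge4$, $m\ge1$, and let $J\ge1$ be an integer. There are $V=Jm\lfloor n/4\rfloor$ triples of systems, all with $\|\mathbf A\|\le2$ and $\|\mathbf B\|\le1$, such that:*

1. *no triple can be co-stabilized by a controller (1), whatever its memory;*
2. *every selection of one system from each triple, together with the system $(\mathbf 0,\mathbf 0)$, is co-stabilized with margin $c_0/J$ by a state-history controller of horizon at most $4J-1$. If $J=1$, a static controller suffices.*

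Each triple consists of slightly unstable oscillators at one of $J$ frequencies. The obstruction within a triple comes from Montel's theorem, following the use of omitted values for three-plant problems in [10], [11]. An algorithm that has seen no member of a triple must guess which member is present, which gives the following bound.

**Theorem 1.** *Let $n\ge4$, $m\ge1$, $0\le p\le\infty$, $0\le\eta\le c_0$, and $\epsilon,\delta\le1/12$. Then*

$$
M_{\rm learn}(p,\eta)\ \ge\ \frac{c\,nm}{\epsilon}\min\Big\{h,\frac1\eta\Big\}.
$$

*In particular, $M_{\rm learn}(\infty,0)=\infty$.*

Thus the promise that some dynamic controller stabilizes the whole distribution yields no sample bound, even for four states and one input. The restriction to LTI controllers matters here, since nonlinear dynamic feedback can stabilize any compact set of stabilizable systems [12].

### B. Finite Memory

The next theorem shows that this example is the worst possible, up to logarithmic factors.

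**Theorem 2.** *For all $n,m\ge1$, finite $p$, and $\eta\in[0,1)$,*

$$
M_{\rm cert}(p,\eta)\le\frac C\epsilon\left(nm\min\Big\{h,\frac{\log d}{\eta}\Big\}\log d\,\log\frac2\epsilon+\log\frac2\delta\right).
$$

The term $h$ in the minimum is the usual parameter count [6], [7]. The term $\log d/\eta$ is new. At a fixed margin, it replaces a linear dependence on $p$ by $\log^2(n+p+1)$.

Its proof gives a randomized test that separates unstable closed loops from those with margin $\eta$. The test reads only $O(\log d/\eta)$ values and Taylor coefficients of the controller's transfer matrix and characteristic polynomial.

### C. Unrestricted Memory

The bound in Theorem 2 still diverges as $p\to\infty$. The sample complexity itself does not, because up to the margin, every stability region has a description whose size is independent of the memory.

**Theorem 3.** *For all $n,m\ge1$ there is a constant $C_{n,m}$ with the following property. For every $\eta\in(0,1)$ and every controller $S_c$, there is a set $W$ with*

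$$
\mathcal G_\eta(S_c)\subseteq W\subseteq\mathcal G_0(S_c)
$$

*that is a Boolean combination of at most $C_{n,m}/\eta$ polynomial inequalities of degree at most $2n$ in $(\mathbf A,\mathbf B)$. Only the coefficients of the polynomials depend on $S_c$. Moreover,*

$$
M_{\rm cert}(\infty,\eta)\le\frac{C_{n,m}}{\epsilon}\left(\frac1\eta\log\frac2\eta\,\log\frac2\epsilon+\log\frac2\delta\right).
$$

For $n\ge4$, Theorem 1 shows that the dependence on $\eta$ and $\epsilon$ is optimal up to the logarithms. The constant $C_{n,m}$ comes from a compactness argument and is not explicit.

**Remark 2.** Theorem 3 cannot be obtained by replacing $S_c$ with a controller whose memory depends only on $n,m,\eta$. Consider the scalar pair $x_{t+1}=\pm ax_t+u_t$ with $a>1$. Applying [1, Theorem 1] to the doubled pair and rescaling shows that it is co-stabilizable with margin $1/2$. However, the traces of the two closed-loop matrices differ by $2a$, so co-stabilization requires $p+1>a$.

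## IV. Certifying State-History Feedback from Samples

The algorithm of [1] searches for a static gain for the history-augmented pairs $(\mathbf A_i^{hi},\mathbf B_i^{hi})$. Suppose that both matrices of each sampled pair are divided by $1-\eta$ before the search. A successful run then returns a state-history controller with margin $\eta$ on the sample.

By Theorem 2 and Remark 1, for $\eta>0$ it is enough to draw

$$
M\ge\frac C\epsilon\left(\frac{nm}{\eta}\log^2(2nh)\log\frac2\epsilon+\log\frac2\delta\right)
$$

systems. With probability at least $1-\delta$, every successful run with horizon at most $h$ then has risk at most $\epsilon$. The horizon may therefore be tuned on the same sample, as in the curriculum of [3]. With the sample size of Theorem 3, it need not be bounded in advance. These statements certify a successful search, but do not guarantee that the search succeeds.

## V. Conclusion and Future Work

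For $n\ge4$, we have determined, up to logarithmic factors, how many sampled systems co-stabilization by linear dynamic state feedback requires. Compared with static feedback, a horizon $h$ and a small margin $\eta$ multiply the worst-case number by about $\min\{h,1/\eta\}$. It remains open whether $C_{n,m}$ in Theorem 3 can be taken nearly linear, or even polynomial, in $nm$. It is also open whether Theorem 1 extends to $n\le3$.

## Appendix

### A. Some Preliminary Results

Fix a controller, and set

$$
a(w)=\det(\mathbf I-w\mathbf F),\qquad \boldsymbol\Gamma(w)=\mathbf K+w\mathbf H(\mathbf I-w\mathbf F)^{-1}\mathbf G .
$$

A Schur complement gives

$$
g_S(w):=\det(\mathbf I-w\mathbf D_S)=a(w)\det\big(\mathbf I_n-w\mathbf A-w\mathbf B\boldsymbol\Gamma(w)\big). \tag{2}
$$

The polynomial $g_S$ has degree less than $d$ in $w$. It has degree at most $n$ in $S$, because $S$ enters only $n$ rows of $\mathbf D_S$, and does so affinely.

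The zeros of $g_S$ are the reciprocals of the nonzero closed-loop eigenvalues. Thus $S\in\mathcal G_0$ if and only if $g_S$ has no zero in $|w|\le1$. If $S\in\mathcal G_\eta$, then $g_S$ has no zero in $|w|\le1+\eta$.

**Lemma 1 ([13], [14]).** *Let $\mathcal Y$ be a family of sets of systems indexed by $\ell$ real parameters. Suppose that membership is decided by a fixed Boolean formula in $s$ polynomial inequalities, each of degree at most $\Delta$ jointly in the parameters and the system. Then $\mathcal Y$ has VC dimension at most $2\ell\log_2(8e\Delta s)$. Consequently, if*

$$
M\ge\frac C\epsilon\Big(\ell\log(2\Delta s)\log\frac2\epsilon+\log\frac2\delta\Big),
$$

*then with probability at least $1-\delta$, every $Y\in\mathcal Y$ with $\mu(Y)>\epsilon$ contains a sample.*

The next lemma is a standard Whitney covering.

**Lemma 2.** *For $\eta\in(0,1)$, there are $O(1/\eta)$ open disks inside $\{|w|<1+\eta\}$ such that the concentric disks with one eighth of their radii cover $\{|w|\le1\}$. Their number depends only on $\eta$, and their centers can be chosen outside any given finite set.*

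*Proof.* For each integer $j\ge0$ with $r_j=2^j\eta\le2$, consider the ring

$$
\{|w|\le1:\ r_j\le1+\eta-|w|\le2r_j\}.
$$

These rings cover the closed unit disk, and the $j$th contains an $r_j/32$-net of $O(1/r_j)$ points. Move each net point by less than $r_j/32$ to avoid the finite set, and center a disk of radius $r_j/2$ there. Summing over $j$ gives the count. ∎

On a disk of this cover with center $w_0$ and radius $r$, we use the *local coordinate* $\zeta=(w-w_0)/r$.

**Lemma 3 (Cartan [15]; see also [16, Ch. VIII], [17]).** *Consider an infinite sequence of tuples $(f_1,\dots,f_q)$, with fixed $q\ge3$, of zero-free holomorphic functions on the unit disk satisfying $f_1+\dots+f_q=0$. There are a subsequence, a set $I\subseteq\{1,\dots,q\}$, and an index $i\in I$ such that, along the subsequence, the ratios $f_j/f_i$ with $j\in I$ are locally uniformly bounded and $\sum_{j\in I}f_j/f_i\to0$ locally uniformly.*

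Cartan proved that either the full index set is such a class $I$, or there are two disjoint ones. We need only one class. We do not use his stronger conjecture, which is disproved in [17].

### B. Proof of Proposition 1

**Step 1: The systems.** Let $\mathcal T=\{-1,\tfrac12,2\}$. By Montel's theorem, the meromorphic functions on $|s-1|<1$ that omit $\mathcal T$ are equicontinuous at $s=1$ in the spherical metric. Hence there is an absolute constant $\kappa\in(0,1)$ such that no such function $\psi$ satisfies

$$
\psi(1)=0,\qquad\psi(1+\kappa)=1. \tag{3}
$$

Set

$$
k_*=\frac{32}{\kappa},\quad c_0=\frac1{1200k_*},\quad\sigma=\frac{c_0}J,\quad a_1=1,\quad a_2=1+\kappa,\quad r_l=1+\sigma a_l .
$$

For $j=1,\dots,J$, let $\phi_j=(2j-1)\pi/(2J)$ and $\omega_j=e^{\mathrm i\phi_j}$, and let $\mathbf R_j$ be the planar rotation by $\phi_j$. For real $\tau$, put $b_1=\tau$ and $b_2=1-\tau$, and consider the four-state, single-input pair

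$$
\begin{bmatrix}r_1\mathbf R_j&\mathbf 0\\ \mathbf 0&r_2\mathbf R_j\end{bmatrix},\qquad 2\sigma\begin{bmatrix}b_1\mathbf R_j\mathbf e_1\\ b_2\mathbf R_j\mathbf e_1\end{bmatrix}, \tag{4}
$$

where $\mathbf e_1=(1,0)^\top$.

Choose $\lfloor n/4\rfloor$ disjoint groups of four states. For an input $i$, a group $\beta$, and a frequency $j$, define $S_{i,\beta,j}(\tau)$ by placing (4) on group $\beta$ and input $i$. All other entries of $\mathbf A$ and $\mathbf B$ are zero. The triples are $\{S_{i,\beta,j}(\tau):\tau\in\mathcal T\}$, and they satisfy the stated norm bounds.

**Step 2: No triple is co-stabilizable.** Fix $(i,\beta,j)$ and a controller, and write $\omega=\omega_j$. Let $\chi_\tau(z)$ be the closed-loop characteristic polynomial of $S_{i,\beta,j}(\tau)$. The parameter $\tau$ enters the closed-loop matrix through a term of rank at most one, so

$$
\chi_\tau=\chi_0-\tau(\chi_0-\chi_1).
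$$

The first block of (4) is unactuated at $\tau=0$, and the second at $\tau=1$. Hence $\chi_0(r_1\omega)=0$ and $\chi_1(r_2\omega)=0$.

Suppose that all three systems are stabilized. Then $\chi_0$ and $\chi_1$ have no common zero in $|z|>1$, and $\psi=\chi_0/(\chi_0-\chi_1)$ is meromorphic and omits $\mathcal T$ there. The substitution

$$
z=\omega(1+\sigma s) \tag{5}
$$

maps $|s-1|<1$ into $|z|>1$ and sends $a_l$ to $r_l\omega$. In the variable $s$, the function $\psi$ therefore satisfies (3), a contradiction.

**Step 3: A controller for each selection.** For $\tau\in\mathcal T$ and $l=1,2$, define

$$
k_l(\tau)=-\frac{(a_l+2)^2}{b_l(a_l-a_{3-l})}.
$$

Since $1/2\le|b_l|\le2$, we have $|k_l|\le k_*$. Partial fractions give

$$
1-\sum_{l=1}^2\frac{b_lk_l}{s-a_l}=\frac{(s+2)^2}{(s-a_1)(s-a_2)}. \tag{6}
$$

Fix a selection $(\tau_{i,\beta,j})$, and let $P(w)=\frac1{2J}\sum_{t=0}^{2J-1}w^t$. For each $(i,\beta)$ and $l$, define the real polynomial

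$$
f_l(w)=\sum_{j=1}^Jk_l(\tau_{i,\beta,j})\big[P(\omega_jw)^2+P(\bar\omega_jw)^2\big].
$$

If $J=1$, use the constant $f_l=k_l(\tau_{i,\beta,1})$ instead.

The numbers $\omega_j,\bar\omega_j$ are the $2J$ roots of $\omega^{2J}=-1$. It follows that $f_l(\bar\omega_j)=k_l(\tau_{i,\beta,j})$. By orthogonality, the sum of $|P(\omega w)|^2$ over these roots equals one on $|w|=1$, so $|f_l|\le k_*$ there.

We have $\deg f_l\le4J-2$ and $(1-\sigma)^{-4J}\le2$. Bernstein's inequality and the growth bound for polynomials outside the unit disk then give

$$
|f_l(w)|\le2k_*,\qquad|f_l'(w)|\le8Jk_*\qquad\text{for }|w|\le(1-\sigma)^{-1}. \tag{7}
$$

Let $f_l$ be the entry of $\boldsymbol\Gamma$ from the first state of block $l$ in group $\beta$ to input $i$, and set all remaining entries to zero. This is a state-history controller with the stated horizon. Realize it as in Remark 1, so that $a(w)\equiv1$. By (2), its closed loop with $(\mathbf 0,\mathbf 0)$ is nilpotent.

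**Step 4: The margin.** Consider a selected system. In the variable (5), the transfer function from its input to the first state of block $l$ is

$$
b_l\left(\frac1{s-a_l}+\frac{\sigma\bar\omega}{z-r_l\bar\omega}\right).
$$

Suppose that $z$ is a closed-loop eigenvalue with $|z|\ge1-\sigma$. By conjugate symmetry, we may assume $\operatorname{Im}z\ge0$. Then $|z-r_l\bar\omega|\ge\sin\phi_j\ge1/J$.

Apply the matrix determinant lemma to (2), cancel the nonzero factors, and use (6). The characteristic equation becomes

$$
\begin{aligned}
(s+2)^2={}&\sum_{l=1}^2b_l\big(f_l(1/z)-k_l\big)(s-a_{3-l})\\
&+(s-a_1)(s-a_2)\sum_{l=1}^2\frac{\sigma\bar\omega\,b_lf_l(1/z)}{z-r_l\bar\omega}.
\end{aligned}\tag{8}
$$

Since $1-\sigma\le|1+\sigma s|\le1-2\sigma+\sigma|s+2|$, we have $|s+2|\ge1$. Thus $|s|\le3|s+2|$ and $|s-a_l|\le5|s+2|$. Also $|1/z-\bar\omega|\le2\sigma|s|$, so (7) gives

$$
|f_l(1/z)-k_l|\le16Jk_*\sigma|s|.
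$$

The right side of (8) therefore has modulus at most

$$
(960+200)Jk_*\sigma|s+2|^2<|s+2|^2,
$$

a contradiction. The spectral radius is thus below $1-\sigma$. ∎

### C. Proof of Theorem 1

We apply the averaging argument of [18] to Proposition 1. If $\min\{h,1/\eta\}$ is finite, take

$$
J=\max\big\{1,\lfloor\min\{h/4,\ c_0/\eta\}\rfloor\big\}.
$$

Then $c_0/J\ge\eta$, the controllers in Proposition 1 have memory at most $p$, and $J\ge\frac{c_0}2\min\{h,1/\eta\}$. If $p=\infty$ and $\eta=0$, take $J$ arbitrarily large.

Select one system from each of the $V$ triples, independently and uniformly. Let $\mu$ give mass $12\epsilon/V$ to each selected system and the remaining mass to $(\mathbf 0,\mathbf 0)$. Every such $\mu$ is admissible.

Consider an algorithm with $M\le V/(24\epsilon)$. A given triple is absent from the sample with probability at least $1/2$. Conditionally on this event, its selected member is uniform and independent of the returned controller. The controller fails on at least one of the three members, so it fails on the selected one with conditional probability at least $1/3$.

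Let $X$ be the total mass of selected systems that are not stabilized. Then $\mathbb EX\ge2\epsilon$ and $X\le12\epsilon$, so

$$
2\epsilon\le\epsilon+11\epsilon\,\mathbb P(X>\epsilon).
$$

For some fixed selection, the risk therefore exceeds $\epsilon$ with probability at least $1/11>\delta$. Hence $M_{\rm learn}>V/(24\epsilon)$. The bound $V\ge Jnm/7$ completes the proof. ∎

### D. Proof of Theorem 2

We first prove two lemmas. The first is a polynomial counterpart of the area estimate of Nazarov, Polterovich, and Sodin for harmonic functions [19].

**Lemma 4.** *Let $E$ be a complex polynomial of degree at most $\Delta$, where $\Delta\ge1$, with $E(\zeta_0)=1$. The set $\{|E|>1/2\}$ occupies at least a fraction $1/(6\log_2(6\Delta))$ of every disk centered at $\zeta_0$.*

*Proof.* Rescale to the unit disk, and let $X$ be its subset where $|E|\le1/2$. We may assume that $X$ has area at least $\pi/2$, since otherwise the claim holds.

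For every $\alpha\in\mathbb C$ and $|\zeta|\le1$,

$$
\log|\zeta-\alpha|\le2+\frac1{\operatorname{area}(X)}\int_X\log|\xi-\alpha|\,dA(\xi).
$$

Indeed, if $|\alpha|\ge2$, distances from $\alpha$ to points of the disk differ by a factor of at most $3$. If $|\alpha|<2$, the left side is at most $\log3$. The average is then at least the average over the disk of area $\pi/2$ centered at $\alpha$, which is $-\frac12\log2-\frac12$.

Summing over the zeros of $E$ shows that the subharmonic function $v=\max\{0,\log|2E|\}$ is at most $2\Delta$ on the unit disk.

Let $\nu(r)=\max_{|\zeta|\le r}v$. Starting from $r_0=0$, let $r_{j+1}$ be the largest $r\le1$ with $\nu(r)\le2\nu(r_j)$, and stop when $r_Q=1$. By continuity, $\nu_j:=\nu(r_j)=2^j\log2$ for $j<Q$. Hence $Q\le\log_2(6\Delta)$.

For $j<Q$, take the disk of radius $r_{j+1}-r_j$ around a point of $|\zeta|\le r_j$ where $v=\nu_j$. On this disk, $v\le2\nu_j$, and the mean of $v$ is at least $\nu_j$. So at least one third of the disk lies in $\{\nu_j/2<v\le2\nu_j\}$.

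Each point belongs to at most two of these sets. By the Cauchy–Schwarz inequality, the area of $\{v>0\}$ in the unit disk is at least

$$
\frac\pi6\sum_{j<Q}(r_{j+1}-r_j)^2\ge\frac{\pi}{6Q}.\qquad∎
$$

Set $k=\lceil\log_2(10d)\rceil$ and $t=\lceil24\log_2(6d(k+1))\rceil$. Both are $O(\log d)$.

Let $g(\zeta)$ be a polynomial of degree at most $d$. If $g(0)\ne0$, let $T$ be the degree-$k$ Taylor polynomial at zero of $\varphi=(g/g(0))^{-1/d}$, with the branch $\varphi(0)=1$, and put

$$
E=1-\frac{g\,T^d}{g(0)}.
$$

We say that $g$ *passes at* $\zeta$ if $g(0)\ne0$ and $|E(\zeta)|<1/2$. Otherwise it *fails* there.

**Lemma 5.** *If $g$ has no zero in $|\zeta|<1$, it passes at every point of $|\zeta|\le1/4$. If $g$ has a zero in $|\zeta|\le1/8$, it fails on at least a fraction $1/t$ of the disk $|\zeta|\le1/4$.*

*Proof.* In the first case, $\varphi=\prod_{j=1}^d(1-\alpha_j\zeta)^{-1/d}$ with $|\alpha_j|\le1$. Thus $|\varphi|\le2$ on $|\zeta|\le1/2$, and $|\varphi|\ge4/5$ on $|\zeta|\le1/4$. On the smaller disk, Cauchy's estimates give $|T-\varphi|\le2^{1-k}$, so $|T/\varphi-1|\le1/(4d)$. Hence

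$$
|E|=|1-(T/\varphi)^d|\le e^{1/4}-1<\tfrac12 .
$$

In the second case, we may assume $g(0)\ne0$. The polynomial $E$ has degree at most $d(k+1)$ and equals one at the zero of $g$. Apply Lemma 4 to the disk of radius $1/8$ around that zero. This disk lies in $|\zeta|\le1/4$ and has one quarter of its area. ∎

*Proof of Theorem 2.*

**Case 1: $h\le\log d/\eta$.** Pad the controller to memory $p$ and put $\mathbf F$ in real Jordan form, which is supported on four diagonals. This leaves at most $nm+p(n+m+4)\le7nmh$ parameters. By the Schur–Cohn criterion, stability is decided by $O(d)$ polynomial inequalities of degree $O(d^2)$. Lemma 1, applied to the complements of the sets $\mathcal G_0(S_c)$, gives the bound.

**Case 2: $h>\log d/\eta$.** Fix $\mu$ and a controller. Take the cover of Lemma 2, with centers avoiding the zeros of $a(w)$. In each disk, draw $t$ independent uniform points from $|\zeta|\le1/4$. Almost surely, they also avoid those zeros. Let $Y$ be the set of systems for which $g_S$, written in the local coordinate of some disk, fails at one of that disk's points.

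By Lemma 5, $Y$ is disjoint from $\mathcal G_\eta(S_c)$. If $S\notin\mathcal G_0(S_c)$, then $g_S$ has a zero in $|\zeta|\le1/8$ for some disk. In that case, $S\in Y$ with probability at least $1-(1-1/t)^t>1/2$. By Fubini's theorem, some choice of the points gives

$$
Y\cap\mathcal G_\eta(S_c)=\emptyset,\qquad\mu(Y)\ge\tfrac12\mathcal R_\mu(S_c). \tag{9}
$$

We next place all these sets in one family. For each disk, treat the following as free parameters:

- its center, its radius, and its $t$ points;
- the first $k+1$ Taylor coefficients of $a$ and $\boldsymbol\Gamma$ at $\zeta=0$;
- the values of $a$ and $\boldsymbol\Gamma$ at the $t$ points.

In total, there are $\ell=O(nm\log d/\eta)$ real parameters.

By (2), the Taylor coefficients $g_0,\dots,g_k$ of $g_S$ and its values at the points are polynomials of degree $O(n)$ in the parameters and $S$. The binomial series shows that $g_0^kT(\zeta)$ is a polynomial of degree at most $2k$ in $g_0,\dots,g_k,\zeta$. Passing at $\zeta$ is equivalent to

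$$
4\,\Big|g_0^{kd+1}-g_S(\zeta)\big(g_0^kT(\zeta)\big)^d\Big|^2<|g_0|^{2kd+2},
$$

including when $g_0=0$. This is a real polynomial inequality of degree $O(nkd)=O(d^3)$. The number of inequalities is $O(\log d/\eta)$, which is $O(d)$ because $h\le d$.

Apply Lemma 1 to this family with $\epsilon/2$. For the stated sample size, with probability at least $1-\delta$, every member of mass above $\epsilon/2$ contains a sample. By (9), every controller with risk above $\epsilon$ then violates the margin on some sample. ∎

### E. Proof of Theorem 3

For $L>1$, call two zero-free holomorphic functions on the unit disk *$L$-comparable* if their ratio $\psi$ satisfies

$$
|\psi(0)|/L<|\psi(\zeta)|<L|\psi(0)|\qquad\text{for }|\zeta|\le1/2 .
$$

This relation is reflexive and symmetric, and it is unaffected by nonzero constant factors.

**Lemma 6.** *For every $N$ there is an $L$ such that any $N+1$ linearly dependent zero-free holomorphic functions on the unit disk include an $L$-comparable pair.*

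*Proof.* Otherwise, take a sequence of counterexamples with $L\to\infty$. Along a subsequence, their linear relations involve the same indices. Absorbing the coefficients gives $f_1+\dots+f_q=0$. Here $q\ge3$, since proportional functions are comparable.

Apply Lemma 3, and pass to a further subsequence on which all ratios $f_j/f_i$ with $j\in I$ converge locally uniformly. Their sum tends to zero, while $f_i/f_i=1$. So for some $j\ne i$, the limit is not identically zero, and by Hurwitz's theorem it is zero-free. This pair is eventually comparable with a fixed constant, a contradiction. ∎

*Proof of Theorem 3.* Fix $S_c$. Since $g_S$ has degree at most $n$ in $S$, the functions $g_S$ span a space of dimension at most

$$
N=\binom{n(n+m)+n}{n}.
$$

Take $L$ from Lemma 6, and fix a finite $1/(16L^2)$-net $Z$ in the disk $|\zeta|\le1/4$. Both depend only on $n$ and $m$.

Consider one disk of Lemma 2 in its local coordinate. The functions $g_S$ with $S\in\mathcal G_\eta(S_c)$ are zero-free there. By Lemma 6, a maximal pairwise incomparable collection of them has at most $N$ members.

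For each member $f$, let $W_f$ be the set of systems for which $\psi=g_S/f$ satisfies

$$
\begin{gathered}
\frac1{2\pi}\int_0^{2\pi}\big|\psi(e^{\mathrm i\theta}/2)\big|^2\,d\theta<L^2|\psi(0)|^2,\\
|\psi(0)|^2<L^2|\psi(\zeta)|^2\quad\text{for all }\zeta\in Z .
\end{gathered}\tag{10}
$$

These are $|Z|+1$ polynomial inequalities of degree at most $2n$ in $S$. By maximality, for every $S\in\mathcal G_\eta(S_c)$ the function $g_S$ is comparable to some $f$, and then $S\in W_f$.

Conversely, let $S\in W_f$. The first inequality in (10) forces $\psi(0)\ne0$. Together with Cauchy's formula, it also gives $|\psi'|\le8L|\psi(0)|$ on $|\zeta|\le1/4$. The remaining inequalities then imply

$$
|\psi(\zeta)|>\frac{|\psi(0)|}{L}-\frac{8L|\psi(0)|}{16L^2}>0\qquad\text{for }|\zeta|\le1/4 .
$$

Thus $g_S$ has no zero in that smaller disk.

Let $W$ be the intersection, over all disks of the cover, of the unions $\bigcup_fW_f$. The smaller disks cover $|w|\le1$, so

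$$
\mathcal G_\eta(S_c)\subseteq W\subseteq\mathcal G_0(S_c).
$$

Pad each union to $N$ terms with empty sets. The Boolean formula for $W$ then depends only on $n,m,\eta$, and it has $O(N(|Z|+1)/\eta)$ inequalities.

Finally, treat the coefficients of these inequalities as free parameters. Their number is at most $1/\eta$ times a constant depending on $n,m$, and the joint degree is at most $2n+1$. Apply Lemma 1 to the complements of the resulting sets. If $S_c$ stabilizes all samples with margin $\eta$, the complement of its set $W$ contains no sample. On the event of Lemma 1, it follows that $\mathcal R_\mu(S_c)\le1-\mu(W)\le\epsilon$. ∎
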